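# The Redundancy Exponent of Noisy Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— A source emits $n$ independent words of length $\ell$ from an arbitrary unknown distribution. Each letter passes through a known discrete memoryless channel, and the noisy words are compressed without loss. We study the exponential growth rate of the minimax average redundancy when $n=e^{r\ell}$ and $\ell\to\infty$. We determine this exponent exactly, for every $r>0$, for all binary-input output-symmetric channels, and for all $k$-ary symmetric channels with error probability at most $1-1/k$, optionally followed by erasures (the noiseless and the useless channel are set aside). The answer is a single-letter formula with five regimes. Its proof rests on a spectral inequality: on these channels, among all distributions of words, the uniform one has the heaviest tail of squared canonical correlations between input and output. For every binary-input channel, and every square channel with positive entries, we also find the exact interval of rates in which noise lowers the exponent. Finally, we show that a formula for all channels would determine the Shannon capacity of every graph to any accuracy.**

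## I. Introduction

Shamir, Tjalkens and Willems [20] asked how a known noisy channel changes the cost of universal compression. They showed that noise cannot increase the redundancy, and named two ways in which it can decrease it: parameters can disappear, and their ranges can shrink. They proved that the decrease is negligible when the channel matrix is well conditioned relative to the sample size. They also computed the decrease for a channel that replaces a symbol by a uniformly chosen one, and suggested that the computation might extend to other channels.

Their motivating example is mistyped text. In such data the source and the noise act at different scales. The source produces words or records, whose letters are strongly dependent, while the noise acts on single letters. We therefore take the source symbol to be a word of $\ell$ letters from an alphabet of size $k$, with no restriction on its distribution. The channel matrix is then a Kronecker power. When the number $n$ of words is a power of the number $k^\ell$ of possible words, the singular values of this matrix are spread over many powers of $n$. Some parameters remain visible in the data, and others do not. The question is how many must still be paid for.

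Write $n=e^{r\ell}$. For clean words the total redundancy has exponent $\min\{r,\ln k\}$ (see [16], [19] for much finer results on large alphabets), and by [20] this bounds the noisy exponent as well. We show that, for the symmetric channels listed in the abstract, the noisy exponent is

$$E(r)=\min\left\{\min_{0\le s\le1}\frac{r+\Lambda(s)}{1+s},\ \min_{0\le p\le1}\frac{pr+\ln\left(1+(k-1)\eta^p\right)}{1+p}\right\}.$$

Here $\Lambda$ is the cumulant generating function of the information density of one letter, and $\eta$ is the squared maximal correlation of one letter, both under the uniform input. For example, $n=2^\ell$ clean binary words have redundancy $n^{1+o(1)}$. After a binary symmetric channel (BSC) with crossover $1/4$, the redundancy is $n^{0.660\ldots+o(1)}$, although this channel is invertible.

We know of no published determination of this exponent, even for the BSC. The asymptotics of Clarke and Barron [5] hold for a fixed number of parameters. Compton *et al.* [6] found the optimal rate for estimating a mixture of $K$ known distributions when these distributions are the worst possible. Their rate $K/n$ does not reflect the noise. Yang and Barron [25] express redundancy and risk through metric entropy, which leaves the entropy of the class to be computed. Channel capacity is known to govern the approximation of output distributions [9], and the recovery of the centers of a random Gaussian mixture [18]. The exact soft covering exponents of random codebooks are known for memoryless inputs [10], [17], [24], and the first minimum above is related to the exponent in [17]. He, Pradhan and Winter [11] showed that random codebooks can be improved at high rates. Our problem requires a bound for every input distribution, together with a converse for every code.

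The main difficulty is that the variance of the sampling noise depends on the unknown source. A structured source might make some outputs rare, and thereby expose parameters that the uniform source hides. We prove two inequalities which rule out any gain in the exponent on our symmetric channels. The first is obtained by simulating the channel, in mean and variance, by a random linear map of low rank. Each inequality allows any source to be replaced by one with few words. The matching lower bounds use random vocabularies, and test whether a given word belongs to the vocabulary.

Two further results concern other channels. For binary-input channels and positive square channels, noise lowers the exponent exactly when $r$ lies between the capacity and a second single-letter threshold. For unrestricted channels, the exponent encodes the Shannon capacity of graphs [21].

Section II sets up the problem, and Section III proves the two inequalities. Section IV gives redundancy bounds that hold for every channel. Section V derives the exponent, and Section VI treats the other channels.

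## II. Notation and Channel Model

Let $W$ be a channel with input alphabet $\mathbb Z_k$, $k\ge2$, a finite output alphabet, and capacity $C$. Logarithms are natural, and $h$ is the binary entropy function. There are $K=k^\ell$ words, and the word channel is $P(y|x)=\prod_{i=1}^\ell W(y_i|x_i)$. A source is any distribution $\theta$ on the words, and $\psi=\theta P$ is its output distribution. The data $Y^n$ consist of $n$ independent words drawn from $\psi$. The minimax average redundancy, not normalized by $n$, is

$$R_n=\min_Q\max_\theta D\left((\theta P)^n\,\|\,Q\right).\tag{1}$$

It is at least the mutual information between $\theta$ and $Y^n$ under any prior [7]. By data processing, it is nondecreasing in $n$, and it does not increase if each word passes through a further channel.

In asymptotic statements, $W$ and $r>0$ are fixed, $n=\lceil e^{r\ell}\rceil$, and $\ell\to\infty$. The lower and upper limits of $\ell^{-1}\ln R_n$ are denoted by $\underline E(r)$ and $\overline E(r)$.

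Given $\theta$, let $(X,Y)$ have distribution $\theta(x)P(y|x)$. Put $L(x,y)=P(y|x)/\psi(y)$ and $L=L(X,Y)$. On $L^2(\theta)$ define

$$G_\theta f=\mathbb E\big[\,\mathbb E[f(X)|Y]\,\big|\,X\big].$$

This operator is self-adjoint, and

$$\langle f,G_\theta f\rangle=\mathbb E\big|\mathbb E[f(X)|Y]\big|^2=\max_g\left\{2\,\mathrm{Re}\,\mathbb E\big[\overline{f(X)}g(Y)\big]-\mathbb E|g(Y)|^2\right\}.\tag{2}$$

Its eigenvalues $1=\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots\ge0$, padded with zeros, are the squared singular values of the matrix $P(y|x)\sqrt{\theta(x)/\psi(y)}$. The first belongs to the constant function. The others are the squared canonical correlations, or principal inertia components [4]. Let $\lambda_j^*=\sup_\theta\lambda_j(\theta)$.

We call $W$ a *symmetric mixture* if it acts as follows. A number $\rho\in[0,1]$ is drawn, independently of the input, from a fixed distribution of finite support. The letter is kept with probability $\rho$, and is otherwise replaced by a uniform letter. The output consists of the resulting letter and of $\rho$.

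A constant $\rho=1-\alpha k/(k-1)$ gives the $k$-ary symmetric channel with error probability $\alpha\le1-1/k$. An atom at $\rho=0$ adds erasures. Every binary-input output-symmetric channel is equivalent to a symmetric mixture, by grouping its outputs into mirror pairs. Channels that are symmetric only in the sense of having permuted rows and columns need not belong to this family.

For a symmetric mixture, define $\eta=\mathbb E\rho^2$ and

$$\Lambda(s)=\ln\mathbb E\left[\tfrac1k\big(1+(k-1)\rho\big)^{1+s}+\tfrac{k-1}k(1-\rho)^{1+s}\right],\qquad\Gamma(p)=\ln\big(1+(k-1)\eta^p\big).\tag{3}$$

Then $\Lambda(0)=0$, $\Lambda'(0)=C$ and $\Lambda(1)=\Gamma(1)$.

Both functions describe the uniform source. Under that source, $\ln L$ is a sum of $\ell$ independent bounded variables with cumulant generating function $\Lambda$, and it is independent of $X$. The characters $\chi_a(x)=e^{2\pi\mathrm i\,a\cdot x/k}$, $a\in\mathbb Z_k^\ell$, are eigenfunctions of $G_\theta$ with eigenvalues $\eta^{|a|}$, where $|a|$ is the Hamming weight.

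## III. Extremal Properties of the Uniform Source

*Theorem 1:* Let $W$ be a symmetric mixture. For every $\ell$ and every source $\theta$, the following hold.

a) For every set $\mathcal A\subseteq\mathbb Z_k^\ell$,

$$\sum_{j>|\mathcal A|}\lambda_j(\theta)\le\sum_{a\notin\mathcal A}\eta^{|a|}.\tag{4}$$

Consequently, for $0<p\le1$,

$$\sum_j\lambda_j(\theta)^p\le e^{\ell\Gamma(p)}.\tag{5}$$

b) For $0\le s\le1$,

$$\mathbb E L^s\le e^{\ell\Lambda(s)}.\tag{6}$$

The uniform source gives equality in (5) and (6). The eigenvalues cannot be compared one at a time: if $0<\eta<1$, a source with two distant words has $\lambda_2$ close to $1$, while the uniform source has $\lambda_2=\eta$. Nor does the theorem follow from the usual tensorization for product sources, since $\theta$ is arbitrary.

For $k=2$, inequality (8) below is the known comparison of a channel with an erasure channel (see [14]). For larger $k$ that comparison has the wrong constant, and we use random sets of frequencies instead. Sums of the type in (9) also appear in the maximum diversity theorem of Leinster and Meckes [13].

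*Proof of Theorem 1:* a) Condition on the values $\rho_1,\dots,\rho_\ell$, and suppose first that they are positive. For one letter, the channel multiplies the character of frequency $a$ by $t(a)$, where $t(0)=1$ and $t(a)=\rho$ for $a\ne0$. Let $B,B_1,\dots,B_{k-1}$ be independent Bernoulli variables of mean $\rho$, and set

$$\xi_0=1,\qquad\xi_a=BB_a/\rho\quad(a\ne0).$$

For distinct nonzero $a,b$ we have $\mathbb E\xi_a=\rho$, $\mathbb E\xi_a^2=1$ and $\mathbb E\xi_a\xi_b=\rho$. Hence, for all $a,b$,

$$\mathbb E\xi_a=t(a),\qquad\mathbb E\xi_a\xi_b=t(a-b).\tag{7}$$

For words, define $t(a)$ and $\xi_a$ as products over the letters, with independent randomness for different letters. Then (7) still holds. The random set $\mathcal S=\{a:\xi_a\ne0\}$ contains $a$ with probability $\prod_{i:a_i\ne0}\rho_i^2$.

For a function $g=\sum_ac_a\chi_a$ of the output word, let $g_\xi=\sum_ac_a\xi_a\chi_a$. By (7), for every $x$,

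$$\mathbb E_\xi\, g_\xi(x)=\mathbb E[g(Y)|X=x],\qquad\mathbb E_\xi|g_\xi(x)|^2=\mathbb E\big[|g(Y)|^2\,\big|\,X=x\big].$$

Let $\Pi_{\mathcal S}$ be the orthogonal projection in $L^2(\theta)$ onto the span of $\{\chi_a:a\in\mathcal S\}$. This span contains $g_\xi$. The expression maximized in (2) therefore equals

$$\mathbb E_\xi\big[2\,\mathrm{Re}\langle f,g_\xi\rangle-\|g_\xi\|^2\big]\le\mathbb E_\xi\|\Pi_{\mathcal S}f\|^2.$$

The resulting bound extends to $\rho_i=0$ by continuity. Maximize over $g$ and average over the $\rho_i$, which are independent of $X$. This gives

$$G_\theta\preceq\mathbb E\,\Pi_{\mathcal S},\qquad\Pr(a\in\mathcal S)=\eta^{|a|}.\tag{8}$$

Let $\Pi^\perp=I-\Pi_{\mathcal A}$. Its range has codimension at most $|\mathcal A|$, so Ky Fan's principle gives

$$\sum_{j>|\mathcal A|}\lambda_j(\theta)\le\mathrm{Tr}\big(\Pi^\perp G_\theta\Pi^\perp\big)\le\mathbb E\,\mathrm{Tr}\big(\Pi^\perp\Pi_{\mathcal S}\Pi^\perp\big).$$

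The last operator is a contraction. Its range lies in the span of the functions $\Pi^\perp\chi_a$, $a\in\mathcal S\setminus\mathcal A$. Its trace is thus at most $|\mathcal S\setminus\mathcal A|$, which proves (4).

The choice $\mathcal A=\emptyset$ gives (5) for $p=1$. For $v>0$, the choice $\mathcal A=\{a:\eta^{|a|}>v\}$ gives

$$\sum_j\min\{\lambda_j(\theta),v\}\le\sum_a\min\{\eta^{|a|},v\}.$$

For $p<1$, (5) follows from the identity $x^p=p(1-p)\int_0^\infty\min\{x,v\}v^{p-2}dv$.

b) By Fatou's lemma we may assume that $\theta>0$. Condition again on $\rho=(\rho_1,\dots,\rho_\ell)$. Let $T_\rho$ be the noise operator, whose kernel with respect to the uniform distribution is

$$\prod_i\big(1-\rho_i+k\rho_i\mathbf 1\{x_i=y_i\}\big).$$

These operators are symmetric and stochastic, and composition multiplies their parameters coordinatewise.

The $(1+s)$th power of the kernel is a constant $M_\rho$ times the kernel of some $T_{\rho'}$. Taking the power does not decrease the ratio of diagonal to off-diagonal entries, so $\rho_i\le\rho_i'\le1$. Put $\beta_i=\sqrt{\rho_i/\rho_i'}$, with $\beta_i=1$ if $\rho_i=0$. Let $f=K\theta$ and $u=T_\beta T_{\rho'}f$, so that $T_\rho f=T_\beta u$. With inner products taken under the uniform distribution, two applications of Jensen's inequality give

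$$\mathbb E[L^s|\rho]=M_\rho\big\langle T_{\rho'}f,(T_\beta u)^{-s}\big\rangle\le M_\rho\big\langle T_{\rho'}f,T_\beta(u^{-s})\big\rangle=M_\rho\langle1,u^{1-s}\rangle\le M_\rho.\tag{9}$$

Finally, $\mathbb EM_\rho=e^{\ell\Lambda(s)}$ by (3). ∎

## IV. Redundancy Bounds for an Arbitrary Channel

### A. Upper Bounds

Let $H^2(\psi,\psi')=\sum_y\big(\sqrt{\psi(y)}-\sqrt{\psi'(y)}\big)^2$. Define

$$\varepsilon(d)=\max_\theta\ \min_{|\mathrm{supp}\,\theta'|\le d}H^2(\theta P,\theta'P),$$

the error incurred when a source is replaced by one with $d$ words.

*Lemma 1:* For all integers $n,d\ge1$,

$$R_n\le20\ln(2nK)\,\big(d+n\varepsilon(d)\big).$$

*Lemma 2:* For every integer $d\ge1$, $\ \varepsilon(d)\le4\sup_\theta\mathbb E\min\{1,L/d\}$.

*Lemma 3:* For every integer $j\ge1$, $\ \varepsilon(2j)\le(4\ln K)^2\lambda_{j+1}^*$.

Lemma 1 is the covering argument of [25], and Lemma 2 is a form of the soft covering bound [9], [10]. Lemma 3 removes words while holding the most visible directions fixed. Its rounding step is in the style of Beck and Fiala [2].

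*Proof of Lemma 1:* Since $\varepsilon(K)=0$, we may assume that $d\le K$. Given $\theta$, take the best $\theta'$. Round it to a distribution $\theta''$ on the same words, with masses that are multiples of $1/(nd)$ and with $\|\theta'-\theta''\|_1\le1/n$. Let $\psi_0$ be the output of the uniform source, and put

$$q=(1-1/n)\,\theta''P+\psi_0/n.$$

Then $\psi\le K\psi_0\le nKq$. Since $H$ is a metric and $H^2$ is at most the $\ell_1$ distance, $H^2(\psi,q)\le3\varepsilon(d)+9/n$. If $\psi\le Aq$, then $D(\psi\|q)\le(2+\ln A)H^2(\psi,q)$ [3, Lemma 5]. Hence

$$nD(\psi\|q)\le\ln(2nK)\big(6n\varepsilon(d)+18\big).$$

There are at most $(K(nd+1))^d\le(2nK)^{2d}$ possible $q$. Take $Q$ in (1) to be the uniform mixture of the distributions $q^n$. ∎

*Proof of Lemma 2:* Let $\theta'$ be the empirical distribution of $d$ independent words $X_i\sim\theta$. Fix $y$ with $\psi(y)>0$. Then

$$\frac{\theta'P(y)}{\psi(y)}=\frac1d\sum_iL(X_i,y)=A+B,$$

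where $A$ collects the terms with $L\le d$ and $B$ the rest. Since $\mathbb EA+\mathbb EB=1$, comparison with $\sqrt{A+\mathbb EB}$ gives

$$\big(\sqrt{A+B}-1\big)^2\le2(A-\mathbb EA)^2+2|B-\mathbb EB|.$$

Take expectations and sum against $\psi$. The mean of $H^2(\psi,\theta'P)$ is at most $2\,\mathbb E[L\mathbf 1\{L\le d\}]/d+4\Pr(L>d)$. ∎

*Proof of Lemma 3:* Suppose that $\theta$ has $N>2j$ words in its support. Consider the functions $z\in[-1,1]^N$ orthogonal in $L^2(\theta)$ to the first $j$ eigenfunctions of $G_\theta$, the constant included. They form a nonempty polytope, and a vertex has at least $N-j>N/2$ coordinates equal to $\pm1$. After a change of sign, at least $N/4$ of them equal $-1$.

Thus $\theta'=\theta(1+z)$ is a distribution on at most $3N/4$ words. Its output is $\psi'(y)=\psi(y)(1+\mathbb E[z(X)|Y=y])$, and so

$$H^2(\psi,\psi')\le\sum_y\frac{(\psi'(y)-\psi(y))^2}{\psi(y)}=\langle z,G_\theta z\rangle\le\lambda_{j+1}^*.$$

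Repeat with $\theta'$ in place of $\theta$. After at most $\ln K/\ln(4/3)\le4\ln K$ steps, at most $2j$ words remain. The triangle inequality for $H$ completes the proof. ∎

### B. Lower Bounds

Fix a distribution $\pi$ on the words. In this subsection $L$, $G_\pi$ and $\psi=\pi P$ refer to $\pi$.

*Lemma 4:* Let $d\ge1$ be an integer and $\mu(x)=\Pr(L\ge8d\,|\,X=x)$. Suppose that $\mu(X)\le\bar\mu$ almost surely and $\mathbb E\mu(X)\ge\bar\mu/2$, where $0<\bar\mu\le1$. If $n\ge d/\bar\mu$, then $R_n\ge d/200$.

*Lemma 5:* Let $\phi_1,\dots,\phi_m$ be real orthonormal eigenfunctions of $G_\pi$ with mean zero and eigenvalues at least $\lambda>0$. Suppose that $\sum_i\phi_i(x)^2\le2m$ on the support of $\pi$. Let these objects and an integer $d\ge1$ depend on $\ell$, with $d=o(m)$. Assume that either

(i) $d=o(n\lambda)$, or

(ii) $d^2=o(nm\lambda)$ and $\mathbb E[L\mathbf 1\{L>d\}]=o(m\lambda)$.

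Then $R_n\ge(2/9-o(1))\,d$.

Both proofs use the following prior. Draw independent words $X_0,X_1,\dots,X_d$ from $\pi$, and let the source be uniform on the list $X_1,\dots,X_d$. Thus $Y_t$ is the noisy version of $X_{J_t}$, where the $J_t$ are independent and uniform on $\{1,\dots,d\}$. Independence of the words and Pinsker's inequality give, for any set $\mathcal T$,

$$R_n\ge d\,I(X_1;Y^n)\ge2d\,\Big(\Pr\big[(X_1,Y^n)\in\mathcal T\big]-\Pr\big[(X_0,Y^n)\in\mathcal T\big]\Big)^2.\tag{10}$$

It therefore suffices to distinguish a word of the vocabulary from a fresh one. Lemma 4 looks for a single revealing observation. Lemma 5 adds many weak correlations, as in the tracing attacks of [8].

*Proof of Lemma 4:* By monotonicity, take $n=\lceil d/\bar\mu\rceil\le2d/\bar\mu$. Accept $x$ if $L(x,Y_t)\ge8d$ for some $t$. Each pair $(X_0,Y_t)$ has distribution $\pi\times\psi$. By a change of measure and a union bound, $X_0$ is accepted with probability at most $n\bar\mu/(8d)\le1/4$.

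Considering only the observations with $J_t=1$, we see that $X_1$ is accepted with probability at least

$$\mathbb E\big[1-(1-\mu(X)/d)^n\big]\ge\mathbb E\big[1-e^{-\mu(X)/\bar\mu}\big]\ge\frac{1-e^{-1}}2>0.31.$$

Now apply (10). ∎

*Proof of Lemma 5:* Let $\nu_i\ge\lambda$ be the eigenvalue of $\phi_i$, and put $v_i(y)=\mathbb E[\phi_i(X)|Y=y]/\nu_i$. Then $\mathbb E[v_i(Y)|X]=\phi_i(X)$ and $\mathbb Ev_i(Y)^2=1/\nu_i$. Define

$$g(x,y)=\sum_i\phi_i(x)v_i(y),\qquad\kappa(x,x')=\sum_i\phi_i(x)\phi_i(x').$$

Orthonormality gives the first two relations below, and the Cauchy–Schwarz inequality gives the third:

$$\mathbb E_{\pi\times\pi}\kappa^2=m,\qquad\mathbb E_{\pi\times\psi}\,g^2\le\frac m\lambda,\qquad\mathbb E\,g(X,Y)^2\le\frac{2m^2}\lambda.\tag{11}$$

Accept $x$ if $Z(x)=(d/n)\sum_tg(x,Y_t)\ge m/4$.

For $i\in\{0,1\}$, let $F_i$ be the part of $Z(X_i)$ from observations with $J_t\ne i$. Given the words, $F_i$ is a sum of independent terms, with total mean $\sum_{1\le j\le d,\,j\ne i}\kappa(X_i,X_j)$. The terms of this last sum are centered and uncorrelated. By (11),

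$$\mathbb EF_i^2\le dm+\frac{d^2m}{n\lambda}=o(m^2)$$

under either hypothesis. Since $Z(X_0)=F_0$, the word $X_0$ is accepted with probability $o(1)$.

The remaining part $O=Z(X_1)-F_1$ has mean $\kappa(X_1,X_1)$ given $X_1$. We claim that

$$\mathbb E\,|O-\kappa(X_1,X_1)|=o(m).\tag{12}$$

Under (i), the expected conditional variance of $O$ is at most $(d/n)\,2m^2/\lambda=o(m^2)$.

Under (ii), split $g$ according to whether $L\le d$. The part with $L\le d$ has expected conditional variance at most

$$\frac dn\,\mathbb E_{\pi\times\psi}\big[g^2L\mathbf 1\{L\le d\}\big]\le\frac{d^2m}{n\lambda}=o(m^2).$$

The other part contributes to the left side of (12) at most

$$2\,\mathbb E_{\pi\times\psi}\big[|g|L\mathbf 1\{L>d\}\big]\le2\sqrt{\frac m\lambda\,\mathbb E[L\mathbf 1\{L>d\}]}=o(m).$$

This proves (12).

The variable $\kappa(X_1,X_1)$ has mean $m$ and is at most $2m$. It is therefore at least $m/2$ with probability at least $1/3$. Hence $X_1$ is accepted with probability at least $1/3-o(1)$, and (10) applies. ∎

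## V. The Exponent for Symmetric Mixtures

### A. The Formula

Let $h_k(\tau)=h(\tau)+\tau\ln(k-1)$ and

$$\tau_p=\frac{(k-1)\eta^p}{1+(k-1)\eta^p}.$$

Direct substitution shows that

$$h_k(\tau_p)=\Gamma(p)+p\,\tau_p\ln(1/\eta)=\Gamma(p)-p\,\Gamma'(p).\tag{13}$$

Define

$$r_1=2\Lambda'(1)-\Lambda(1),\qquad r_2=2h_k(\tau_1)-\Lambda(1),\qquad r_3=\ln k+\frac{k-1}k\ln\frac1\eta.$$

*Theorem 2:* Let $W$ be a symmetric mixture with $0<\eta<1$. For every $r>0$,

$$\lim_{\ell\to\infty}\frac{\ln R_n}\ell=E(r):=\min\left\{\min_{0\le s\le1}\frac{r+\Lambda(s)}{1+s},\ \min_{0\le p\le1}\frac{pr+\Gamma(p)}{1+p}\right\}.\tag{14}$$

Moreover, $C\le r_1\le r_2\le r_3$, and $E$ is given by the following table.

| Regime | Range | $E(r)$ |
|---|---|---|
| 1 | $r\le C$ | $r$ |
| 2 | $C\le r\le r_1$ | $\Lambda'(s)$, where $r=(1+s)\Lambda'(s)-\Lambda(s)$ and $s\in[0,1]$ |
| 3 | $r_1<r<r_2$ | $\frac12\big(r+\ln(1+(k-1)\eta)\big)$ |
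| 4 | $r_2\le r\le r_3$ | $h_k(\tau_p)$, where $r=h_k(\tau_p)+\tau_p\ln(1/\eta)$ and $p\in[0,1]$ |
| 5 | $r\ge r_3$ | $\ln k$ |

*Corollary 1:* Under the same hypotheses, let $\Delta_n=\inf_{\hat\psi}\sup_\theta\mathbb E\,D(\theta P\,\|\,\hat\psi)$, where $\hat\psi$ ranges over the estimators based on $Y^n$. For $0<r<r_3$,

$$\Delta_n=e^{-\ell(r-E(r))+o(\ell)}.$$

In regime 1, a typical observation reveals a word of the vocabulary. In regime 2, this is done by the rare observations that are unusually clean. In regimes 3 and 4, words are detected through correlations accumulated over many observations. In regime 4 the exponent counts the interactions among at most $\tau_p\ell$ letters. Only from $r_3$ on does it count the whole alphabet of words.

*Proof of Theorem 2:* We begin with the upper bound. Let $b=(r+\Lambda(s))/(1+s)$ and $d=\lceil e^{b\ell}\rceil$. Since $\min\{1,x\}\le x^s$, Lemma 2 and (6) give

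$$\varepsilon(d)\le4d^{-s}e^{\ell\Lambda(s)}\le4e^{(b-r)\ell}.$$

Next let $b=(pr+\Gamma(p))/(1+p)$ with $p>0$, and $j=\lceil e^{b\ell}\rceil$. By (5),

$$\lambda_{j+1}^*\le\big(e^{\ell\Gamma(p)}/j\big)^{1/p}\le e^{(b-r)\ell},$$

and Lemma 3 bounds $\varepsilon(2j)$. For $p=0$, use $\varepsilon(K)=0$. Lemma 1 now gives $R_n=O(\ell^3e^{\ell E(r)})$.

For the lower bound, let $b$ be the entry of the table at $r$. The five ranges cover all $r>0$, whatever the order of $r_1$ and $r_2$. In each of them, $b$ equals one of the terms in (14). In regimes 1, 2 and 3 it is the term with parameter $0$, $s$ and $1$, respectively, in the first minimum. In regimes 4 and 5 it is the term with parameter $p$ and $0$ in the second, by (13). Thus $b\ge E(r)$, and it suffices to prove that $\underline E(r)\ge b$.

Take $\pi$ uniform and $d=\lceil e^{(b-\delta)\ell}\rceil$, with $\delta>0$ small. We show that $R_n=\Omega(d)$.

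*Regimes 1 and 2.* The function $\mu$ of Lemma 4 is constant, and we take $\bar\mu=\mu$. In regime 1, $\mu\to1$ by the law of large numbers. In regime 2, Cramér's theorem gives

$$\mu\ge\exp\big\{-\ell\big(s\Lambda'(s)-\Lambda(s)\big)-o(\ell)\big\}.$$

In both cases $d/\mu\le e^{(r-\delta)\ell+o(\ell)}\le n$, so Lemma 4 applies.

*Regime 4.* Take a real orthonormal basis of the span of the characters of weight $\lfloor\tau_p\ell\rfloor$. This span is closed under conjugation, and

$$m=e^{\ell h_k(\tau_p)+o(\ell)},\qquad\lambda=\eta^{\lfloor\tau_p\ell\rfloor},\qquad\sum_i\phi_i(x)^2=m.$$

Since $n\lambda\ge e^{\ell h_k(\tau_p)}$, Lemma 5(i) applies. Regime 5 follows from the case $p=0$ and monotonicity in $n$.

*Regime 3.* Here $\Lambda'(1)<b<h_k(\tau_1)$. Choose $\delta<b-\Lambda'(1)$, and use the same eigenspace with $p=1$. Then $d=o(m)$, and (13) gives $m\lambda=e^{\ell\Lambda(1)+o(\ell)}$. It follows that $d^2=o(nm\lambda)$. For $t>0$,

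$$\mathbb E[L\mathbf 1\{L>d\}]\le d^{-t}\,\mathbb EL^{1+t}\le e^{\ell(\Lambda(1+t)-t(b-\delta))}.$$

For small $t$ the last exponent is less than $\Lambda(1)$. Hence Lemma 5(ii) applies.

Letting $\delta\to0$ proves (14) and the table.

The parametrizations of $r$ in regimes 2 and 4 are monotone, so $C\le r_1$ and $r_2\le r_3$. Since $E(r_1)=\Lambda'(1)$, the function $pr_1+\Gamma(p)-(1+p)\Lambda'(1)$ is nonnegative on $[0,1]$. It vanishes at $p=1$, so its derivative there is at most zero. By (13), this says that $\Lambda'(1)\le h_k(\tau_1)$, or $r_1\le r_2$. ∎

*Proof of Corollary 1:* Averaging the successive conditional distributions of a minimax code gives $\Delta_n\le R_{n+1}/(n+1)$, by the chain rule and convexity [25]. Together with $R_{n+1}\le R_n+\ln K$, this proves the upper bound.

For $N>n$, code the first $n$ words with a minimax code, and the others with an estimate formed from those $n$. This gives $R_N\le R_n+N\Delta_n$. The function $E$ is concave, and first reaches its maximum at $r_3$, so it increases strictly before $r_3$. For $N=\lceil e^{(r+\delta)\ell}\rceil$ we therefore have $R_n=o(R_N)$, and $\Delta_n\ge(1-o(1))R_N/N$. Let $\delta\to0$. ∎

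### B. Examples

The numerical rates below are in bits.

*1) The Binary Symmetric Channel:* For crossover $\alpha$ we have $\eta=(1-2\alpha)^2$. At $\alpha=1/4$,

$$C\approx0.189,\qquad r_1\approx0.531,\qquad r_2\approx1.122,\qquad r_3=2.$$

Noise thus gives an exponential saving for all sample sizes between about $2^{0.189\ell}$ and $4^\ell$.

The individual sequence redundancy behaves differently. For $\alpha<1/2$, choosing $\theta$ to be the empirical distribution of the data shows that the sum of maximum likelihoods over all $y^n$ is at least $\big((2-2\alpha)^\ell/n\big)^n$. At $\alpha=1/4$, its logarithm therefore has exponent at least $r$ up to $r\approx0.585$. Bounds through that sum cannot give Theorem 2.

*2) The Binary Erasure Channel:* If a letter survives with probability $\eta$, then $\Lambda(s)=\ln(1-\eta+\eta2^s)$. At $\eta=1/4$ we have $C=0.25$ and $r_1\approx0.478$. From $r\approx0.531$ on, the exponent coincides with that of the first example, although the capacities differ. In general, beyond $r_1$ only $k$ and $\eta$ matter.

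## VI. Other Channels

### A. The Rates at Which Noise Helps

For any channel $W$, define from a single letter

$$\gamma=\sup_{\theta>0}\Big(\prod_{i=1}^k\lambda_i(\theta)\Big)^{1/k},\qquad r^*=\ln(k/\gamma),$$

with $r^*=\infty$ if $\gamma=0$.

*Theorem 3:* a) For every $W$, the exponent equals $r$ if $r\le C$, and $\overline E(r)<r$ if $r>C$.

b) For every $W$, the exponent equals $\ln k$ if $r\ge r^*$.

c) If $k=2$, or if $W$ is a square matrix with positive entries, then $\overline E(r)<\ln k$ for $r<r^*$.

For the channels in part c, noise lowers the clean exponent $\min\{r,\ln k\}$ exactly when $C<r<r^*$. The upper bound in part a is an application of resolvability [9], [10].

As an example, consider the binary channel with crossovers $\alpha$ and $\beta$ studied in [20], which includes the Z channel. Here $\lambda_2=(1-\alpha-\beta)^2\theta_0\theta_1/(\psi_0\psi_1)$, and the Cauchy–Schwarz inequality gives

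$$\gamma=\left|\sqrt{(1-\alpha)(1-\beta)}-\sqrt{\alpha\beta}\right|.$$

*Proof of Theorem 3:* Lemma 1 with $d=1$ and $d=K$ gives $\overline E(r)\le\min\{r,\ln k\}$.

We call a fraction *small* if it is at most $e^{-c\ell}$ for large $\ell$, where $c>0$ depends only on single-letter quantities and on a fixed $\delta>0$. By Hoeffding's inequality, if $a_1,\dots,a_k>0$, then all but a small fraction of the $K$ products $a_{x_1}\cdots a_{x_\ell}$ are within a factor $e^{\delta\ell}$ of $(\prod_ia_i)^{\ell/k}$. This applies in particular to the spectrum of a Kronecker power.

a) For $r\le C$, use Lemma 4 with a capacity-achieving product input, $\bar\mu=1$ and $d=\lceil e^{(r-\delta)\ell}\rceil$.

For $r>C$, choose $\delta$ with $C+3\delta<r$, and let $d=\lceil e^{(C+3\delta)\ell}\rceil$. The capacity-achieving output $q$ satisfies $D(W(\cdot|x)\|q)\le C$ for every $x$. Under any source, the events

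$$P(Y|X)/q^\ell(Y)>e^{(C+\delta)\ell}\qquad\text{and}\qquad q^\ell(Y)/\psi(Y)>e^{\delta\ell}$$

have small probability, by the inequalities of Hoeffding and Markov. Outside them, $L/d\le e^{-\delta\ell}$. Lemmas 1 and 2 give $\overline E(r)<r$.

b) Choose a letter distribution $\omega>0$ whose eigenvalues have geometric mean at least $\gamma e^{-\delta}$. Let $q=\omega W$ and

$$M(x,x')=\sum_y\frac{W(y|x)W(y|x')}{q(y)}.$$

Then $\prod_i\lambda_i(\omega)=\det M\cdot\prod_x\omega(x)$.

Let $\pi$ be uniform on a type class that is as balanced as possible. Its size $N$ is at least $K/\mathrm{poly}(\ell)$. On this class, $\omega^\ell$ has a constant value $w=(\prod_x\omega(x))^{\ell/k}e^{O(1)}$. Hence $\pi P\le q^\ell/(Nw)$. It follows that $G_\pi$ dominates, in the semidefinite order, $w$ times the corresponding principal submatrix of $M^{\otimes\ell}$. By interlacing, all but $o(N)$ eigenvalues of $G_\pi$ are at least $\lambda=\gamma^\ell e^{-3\delta\ell}$.

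Take $m=\lceil N/2\rceil$ of the corresponding eigenfunctions, with mean zero. They satisfy $\sum_i\phi_i(x)^2\le N\le2m$. If $r\ge r^*$, then $n\lambda\ge Ke^{-3\delta\ell}$. Lemma 5(i) applies with $d=\lceil Ke^{-4\delta\ell}\rceil$, and we let $\delta\to0$.

c) If $\gamma=0$, then $W$ has rank less than $k$. Thus $\lambda_{j+1}^*=0$ for $j=(k-1)^\ell$, and Lemmas 1 and 3 finish the proof. Assume that $\gamma>0$.

Let $k=2$ and $\eta=\gamma^2$. For one letter,

$$\langle f,G_\theta f\rangle\le(\mathbb Ef)^2+\eta\,\mathrm{Var}f,$$

with equality for the erasure channel of survival probability $\eta$. By homogeneity, replacing $W$ by that channel cannot decrease $\sum_y(uW)(y)^2/(vW)(y)$, for any $v\ge0$ and any real $u$ that vanishes where $v$ does. Apply this to one coordinate at a time, with the other outputs fixed. It shows that, for every source of words, $G_\theta$ is dominated by its counterpart for the erasure channel.

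Therefore (5) holds for $W$, and as before $\overline E(r)\le(pr+\Gamma(p))/(1+p)$. At $p=0$ this expression equals $\ln2$ and has derivative $r-r^*<0$.

Now let $W$ be square and positive. By Sinkhorn's theorem [22], $W(y|x)=a_yV(y,x)c_x$ with positive $a,c$ and a doubly stochastic $V$. The letter distribution proportional to $1/c$ shows that

$$(\det V)^2\prod_ya_y\prod_xc_x\le\gamma^k.\tag{15}$$

Extend $a,c,V$ to words by taking products. For a source $\theta$, put $f=c\,\theta$. The $\lambda_j(\theta)$ are the squared singular values of the matrix

$$\sqrt{\frac{a_y}{Vf(y)}}\ V(y,x)\ \sqrt{c_xf(x)}.\tag{16}$$

Changing one letter of $y$ changes $\ln Vf(y)$ by at most a constant that depends only on $W$. Let $u$ be the mean of $\ln Vf$ under the uniform distribution. By the bounded differences inequality [15], $|\ln Vf(y)-u|\le\delta\ell$ for all but a small fraction of the $y$.

Let $\mathcal B=\{x:f(x)>e^{u+2\delta\ell}\}$. At the nonexceptional $y$ we have $V\mathbf 1_{\mathcal B}(y)\le e^{-\delta\ell}$. The uniform mean of $V\mathbf 1_{\mathcal B}$ is $|\mathcal B|/K$, so this fraction is small too.

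Delete from (16) the exceptional rows and the columns in $\mathcal B$. Delete also those where $a_y$ or $c_x$ exceeds its geometric mean by a factor greater than $e^{\delta\ell}$. This changes the matrix by one whose rank is a small fraction of $K$. On what remains, $f(x)/Vf(y)\le e^{3\delta\ell}$. All but a small fraction of the squared singular values of the word matrix $V$ are within a factor $e^{\delta\ell}$ of their geometric mean.

With (15), we conclude that $\lambda_{j+1}^*\le\gamma^\ell e^{6\delta\ell}$ for some $j$ with $j/K$ small. Lemmas 1 and 3 give

$$R_n=O\big(\ell^3(j+n\gamma^\ell e^{6\delta\ell})\big).$$

The exponent is less than $\ln k$ when $6\delta<r^*-r$. ∎

### B. Typewriter Channels and Graph Capacity

Let $\mathcal G$ be a graph on $v\ge2$ vertices. Its Shannon capacity [21] is $\Theta=\sup_m\alpha(\mathcal G^m)^{1/m}$, where $\mathcal G^m$ is the strong power and $\alpha$ is the independence number. For $0<\delta\le1/2$, put

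$$\beta=(2v)^{1/\delta},\qquad a=\frac1{\beta v},\qquad M=\left\lceil\frac1{a\delta}\right\rceil.$$

Define a channel whose inputs are the pairs $(u,i)$ of a vertex and an index in $\{1,\dots,M\}$. The input is reproduced with probability $a$. Each pair $(u',i')$ with $u'$ adjacent to $u$ is produced with probability $a\beta/M$. With the remaining probability, the output is an erasure.

*Theorem 4:* For this channel, both $\sup_r\{2\underline E(r)-r\}$ and $\sup_r\{2\overline E(r)-r\}$ lie in the interval

$$\big[\ln(aM\Theta),\ \ln(aM\Theta)+h(\delta)+\delta\ln v+2\delta\big].$$

The numbers $a$ and $M$ are explicit, and the length of the interval tends to zero with $\delta$. An extension of Theorem 2 to all channels would thus determine $\Theta$ for every graph, to any accuracy.

*Proof of Theorem 4:* Let $\mathcal I$ be a nonempty independent set of $\mathcal G^m$. Divide each word into blocks of $m$ letters, and ignore the leftover letters. Restrict the blocks to $\mathcal I\times\{1,\dots,M\}^m$, and erase every output block outside this set. A block survives exactly when all its letters are reproduced.

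The result is an erasure channel with $k'=|\mathcal I|M^m$ inputs and $\eta=a^m$. Theorem 2, applied at the rate $r_1$ of that channel, gives

$$\sup_r\{2\underline E(r)-r\}\ge\frac1m\ln\big(1+(k'-1)\eta\big)\ge\ln(aM)+\frac1m\ln|\mathcal I|.$$

This proves the lower bound.

For the upper bound, Lemmas 1 and 2 with $d=\big\lceil\sqrt{n\sup_\theta\mathbb EL}\,\big\rceil$ give

$$2\overline E(r)-r\le\limsup_{\ell\to\infty}\frac1\ell\ln\sup_\theta\mathbb EL.\tag{17}$$

Let $B=e^{h(\delta)}v^\delta$. We first show that every nonnegative function $f$ on input words of length $t$ satisfies

$$\sum_{x:f(x)>0}\frac{a^tf(x)}{(fW^t)(x)}\le2(MB\Theta)^t.\tag{18}$$

Write $x=(u,i)$, where $u$ and $i$ now have length $t$. Let $A_S$ average over the coordinates of $i$ in the set $S$. Then

$$(fW^t)(u,i)=a^t\sum_{u'}\beta^{|S|}A_Sf(u',i),$$

where $u'$ is equal or adjacent to $u$ in $\mathcal G^t$, and $S$ is the set of coordinates in which they differ. In particular, each term of (18) is at most $1$.

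Call $(u,i)$ *bad* if $f(u,i)>\beta^{|S|}A_Sf(u,i)$ for some $S$ with $|S|>\delta t$. By Markov's inequality and a union bound, there are at most $(vM)^t2^t\beta^{-\delta t}=M^t$ bad pairs.

Fix $i$, and consider the words $u$ for which $f(u,i)>0$ and $(u,i)$ is not bad. Join two of them if they are adjacent in $\mathcal G^t$ and differ in more than $\delta t$ coordinates. Call this graph $\mathcal H$. The term of (18) at $(u,i)$ is at most

$$\frac{f(u,i)}{f(u,i)+\sum_{u'\sim u\text{ in }\mathcal H}f(u',i)}.$$

These ratios sum to at most $\alpha(\mathcal H)$, by the argument of Caro and Wei (see [1]). Indeed, give the vertices independent exponential clocks with rates $f(u,i)$. The ratio is the probability that $u$ rings before all its neighbors, and the vertices that do so form an independent set.

A Hamming ball of radius $\delta t$ has at most $B^t$ points. Greedy selection within an independent set of $\mathcal H$ therefore gives $\alpha(\mathcal H)\le B^t\alpha(\mathcal G^t)\le(B\Theta)^t$. Summing over $i$ and adding the bad pairs proves (18).

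Now split $\mathbb EL=\sum_{x,y}\theta(x)P(y|x)^2/\psi(y)$ according to the set $T$ of coordinates in which $x$ and $y$ agree. For letters $y\ne x$ we have $W(y|x)^2\le w(y)W(y|x)$, where $w=1$ at the erasure and $w=a\beta/M$ elsewhere. Note that $\sum_yw(y)=2$. Fix the outputs outside $T$, and apply (18) to

$$f(x_T)=\sum_{x_{T^c}}\theta(x)\prod_{j\notin T}W(y_j|x_j).$$

Summing over those outputs and over $T$ gives

$$\mathbb EL\le\sum_T2^{\ell-|T|}\cdot2(aMB\Theta)^{|T|}=2(aMB\Theta+2)^\ell\le2\big(aMB\Theta\,e^{2\delta}\big)^\ell,$$

where the last step uses $aM\ge1/\delta$. Substitution in (17) completes the proof. ∎

## VII. Summary and Conclusions

For arbitrary sources of words observed through a symmetric mixture with $0<\eta<1$, we found the exact exponent of the minimax average redundancy at every rate. Up to $r_1$ it is governed by the information density of the channel. Beyond $r_1$ it depends only on the alphabet size and the maximal correlation. Below $r_3$, the same curve gives the minimax rate for estimating the noisy distribution in divergence.

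For binary-input channels and positive square channels, we located both ends of the interval in which noise gives an exponential saving. The curve inside this interval remains open for asymmetric channels, and Theorem 4 shows that the unrestricted problem contains the Shannon capacity of graphs. Our codes are finite mixtures and can be evaluated sequentially once $n$ is given, but they have very many components. It would be useful to attain (14) with updates as simple as those of [12], [20] or [23].
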